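# When Does Cost-sensitive Boosting with p-norm Loss Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass boosting methods often pass their weights to a binary learner through the pseudo-loss. In the method $L_p$-CSB of Lozano and Abe, this step destroys the gradient structure on which the convergence analysis rests. We determine exactly when the method still approaches a rest point on every sample and base class. For $p>1$ and $k\ge3$ classes, it does so if and only if the base classifiers output single labels, $p=2$, and the costs of the wrong labels satisfy $(\sum c_y)(\sum 1/c_y)\le(k+1)^2$. Otherwise the training error can swing forever between nearly 0 and nearly 1 on separable data, and finding an approximate rest point is PPAD-complete. Behind this lies a general theorem: under a mild assumption, a boosting rule that is neither a gradient nor monotone can always be made to oscillate.

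## 1 Introduction

When some classification errors are more expensive than others, a boosting method has to combine the costs with its usual emphasis on hard examples. Gradient boosting [10] does this by deriving the weights from a cost-sensitive loss, and Lozano and Abe [9] chose the loss $\sum_y c_yH(y|x)^p$. Their convergence theorems concern an abstracted method, $L_p$-CSB-A, whose weak learner minimizes the linearized loss. Their main method, $L_p$-CSB, is the one used in their experiments, and it places the same weights in the pseudo-loss of AdaBoost.M2 [4]. They observe that the two objectives differ, but leave the iteration of $L_p$-CSB unanalyzed. We ask whether it converges.

With steps $1/t$, the iteration is a form of fictitious play. Such dynamics can cycle [13], and the two standard conditions that prevent this are the existence of a potential [11] and monotonicity [7]. Hough [8] recently proved convergence of the discrete iteration for monotone operators, and Harks [6] obtained rates on polytopes. Closest in spirit to our question, Harks [5] determined which cost functions make all atomic splittable congestion games monotone. Within boosting, the example weights of AdaBoost may cycle [12] or fail to approach any cycle [14], but its loss keeps decreasing and its training error on separable data reaches zero.

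In this paper we show that, for boosting over arbitrary base classes, the two standard conditions are the only ones. A mildly restricted weighting rule that satisfies neither has an instance on which its training error oscillates over almost the whole range $[0,1]$, with an exact weak learner and any tie-breaking (Theorem 4.1). This yields a complete classification for $L_p$-CSB (Theorem 4.3). For example, with three classes, single-label classifiers and squared loss, the threshold is a ratio of $7+4\sqrt3\approx13.9$ between the two misclassification costs. For every other $p>1$, even uniform costs can cause oscillation.

We also show that the same threshold separates polynomial time from PPAD-completeness for finding a rest point by any algorithm (Theorem 5.1). Finally, we identify the limit of $L_p$-CSB with unrestricted single-label classifiers. For a symmetric cost matrix, that limit does not depend on the costs (Proposition 4.4).

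## 2 Preliminaries

Let $Y$ be a set of $k\ge2$ labels. An example is an input $x$ with a cost vector $c$, where $c_{y^*}=0$ for the correct label $y^*$ and $c_y>0$ otherwise. A sample is a finite multiset of examples, and $\hat E$ denotes the sample average.

A base classifier maps inputs into a set $V$. For *functional* classifiers $V=\{e_y:y\in Y\}$, and for *relational* classifiers $V=\{0,1\}^k$. We write $K$ for the convex hull of $V$, $K^\circ$ for its relative interior, and $U$ for the span of $K-K$.

Given a finite base class, a *vote* is a convex combination $H=\sum_h\lambda_hh$. Its training error $\mathrm{err}(H)$ is the fraction of examples on which $y^*$ is not the unique largest coordinate of $H(x)$. The sample is *separable* if some vote has error zero.

A *rule* is a continuous map $F:K\to\mathbb R^k$ that is $C^1$ on $K^\circ$. Against a vote $H$, it gives each classifier the *score*
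$$\sigma_H(h)=\hat E\,\langle F(H(x)),h(x)\rangle .$$
Boosting starts from $H_0=(1/k,\dots,1/k)$ and sets
$$h_t\in\arg\min_h\sigma_{H_{t-1}}(h),\qquad H_t=\Big(1-\frac1t\Big)H_{t-1}+\frac1t\,h_t. \tag{1}$$

The weak learner of $L_p$-CSB minimizes the sample sum of $\frac12\sum_{y\ne y^*}w_y(1-h_{y^*}+h_y)$, where $w_y=c_yH_y^{p-1}$. With an exact learner and the step size suggested in Figure 1 of [9], the method is therefore Eq. 1 with
$$F_{p,c}(q)=\sum_{y\ne y^*}c_y\,q_y^{p-1}(e_y-e_{y^*}), \tag{2}$$
each example using its own $c$. For $p=1$ this rule is constant.

We measure progress by
$$\mathrm{gap}(H)=\sum_h\lambda_h\sigma_H(h)-\min_h\sigma_H(h).$$
A vote with gap zero is a *rest point*: all of its components are optimal answers to the weights it generates. Rest points exist by Brouwer's theorem. If $H_t$ converges on the sample, its limit is a rest point, since a classifier that is suboptimal at the limit is chosen only finitely often.

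## 3 Methodology

### 3.1 Three Properties of a Rule

Let $J(q):U\to\mathbb R^k$ be the derivative of $F$ at $q\in K^\circ$. We call $(a,b)\mapsto\langle J(q)a,b\rangle$, for $a,b\in U$, the *form at $q$*.

- $F$ is *monotone* if $\langle F(q)-F(q'),q-q'\rangle\ge0$ on $K$. Equivalently, $\langle J(q)a,a\rangle\ge0$ for all $q\in K^\circ$ and $a\in U$.
- $F$ is a *gradient* if some function on $K$ has directional derivatives $\langle F(q),a\rangle$ for $a\in U$. Equivalently, the form is symmetric at every $q\in K^\circ$.
- $F$ is *self-limiting* if, for all $u,v\in V$, the function $q\mapsto\langle F(q),u-v\rangle$ is nondecreasing along every segment of $K$ in direction $u-v$, and for some pair $u\ne v$ it is strictly increasing along every such segment.

The last property says that moving votes from one output to another never makes the second more attractive relative to the first.

### 3.2 The Rule of $L_p$-CSB

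Define
$$\kappa(c)=\Big(\sum_{y\ne y^*}c_y\Big)\Big(\sum_{y\ne y^*}\frac1{c_y}\Big).$$
We call $(V,p,c)$ *stable* in the following three cases, and *unstable* otherwise:

- (a) $p=1$;
- (b) the classifiers are functional and $k=2$;
- (c) the classifiers are functional, $p=2$ and $\kappa(c)\le(k+1)^2$.

Let $K^*$ be the set of $q\in K^\circ$ with $q_{y^*}>q_y$ for all $y\ne y^*$.

**Proposition 3.1.** *For $p>1$, the rule $F_{p,c}$ is self-limiting. In case (c) it is monotone, and it is strictly monotone if $\kappa(c)<(k+1)^2$. In every unstable case there is a point $q\in K^*$ at which the form is not symmetric and $\langle J(q)a,a\rangle<0$ for some $a\in U$.*

*Proof.* All sums run over $y\ne y^*$. For $a=u-v\in\{-1,0,1\}^k$ and $r>0$,
$$\langle F(q+ra)-F(q),a\rangle=\sum c_y\big((q_y+ra_y)^{p-1}-q_y^{p-1}\big)(a_y-a_{y^*}).$$
Every term is nonnegative, and one is positive when $a=e_y-e_{y^*}$. So the rule is self-limiting.

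With $d_y=(p-1)c_yq_y^{p-2}$, the form is $\sum d_ya_y(b_y-b_{y^*})$. For relational classifiers $U=\mathbb R^k$. The form is then negative at $a=b=e_y+2e_{y^*}$, and it takes the different values $-d_y$ and $0$ at $(e_y,e_{y^*})$ and $(e_{y^*},e_y)$.

For functional classifiers $b_{y^*}=-\sum b_y$, so the form is
$$\sum d_ya_yb_y+\Big(\sum d_ya_y\Big)\Big(\sum b_y\Big).$$
It is symmetric exactly when all $d_y$ are equal, and it is positive definite for $k=2$. Let $k\ge3$ and put $z_y=d_y^{1/2}a_y$, $f_y=d_y^{1/2}$ and $g_y=d_y^{-1/2}$. Then
$$\langle Ja,a\rangle=\|z\|^2+\langle f,z\rangle\langle g,z\rangle .$$
The least eigenvalue of this quadratic form in $z$ is
$$1+\tfrac12\big(\langle f,g\rangle-\|f\|\|g\|\big)=\tfrac12\big(k+1-\sqrt{\kappa(d)}\big).$$
If it is negative, the $d_y$ are not all equal, so symmetry fails as well. For $p=2$ we have $d=c$. For $p\ne2$, the choice of $q$ makes the ratio of two $d_y$, and hence $\kappa(d)$, arbitrarily large. Shrinking the wrong coordinates of $q$ by a common factor preserves $\kappa(d)$ and brings $q$ into $K^*$. □

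### 3.3 Realizing an Arbitrary Interaction

Scores add over examples. The next lemma shows that, once symmetry and monotonicity both fail, such sums can produce any $2\times2$ matrix.

**Lemma 3.2.** *Let $F$ be self-limiting and let $O\subseteq K^\circ$ be relatively open. Suppose that the form is not symmetric at some point of $O$, and that $\langle J(q)a,a\rangle<0$ for some $q\in O$ and $a\in U$. Then for every real $2\times2$ matrix $\Gamma$ there are $q_1,\dots,q_m\in O$ and linear maps $D_l:\mathbb R^2\to U$ with*
$$\frac1m\sum_{l=1}^mD_l^\top J(q_l)D_l=\Gamma .$$

*Proof.* The $D_l$ can be rescaled, so the representable matrices form a convex cone. The quantity $\langle J(q)a,a\rangle$ is negative somewhere in $O$ by assumption, and positive somewhere in $O$ by the strict part of the self-limiting property. Taking $D=aw^\top$ shows that the cone contains $\pm ww^\top$ for every $w\in\mathbb R^2$. Hence it contains all symmetric matrices.

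The cone also contains a nonsymmetric matrix $D^\top J(q)D$, and therefore its nonzero skew part. Exchanging the two columns of $D$ negates that skew part. So the cone contains every matrix. □

We will produce these perturbations with random outputs. Choose a strictly positive distribution $P_l$ on $V$ with mean $q_l$. Choose a linear map $\nu_l$ from $\mathbb R^2$ to the zero-sum vectors of $\mathbb R^V$ such that $\sum_v(\nu_ls)(v)\,v=D_ls$. For $\|s\|\le1$ and small $|r|$,
$$P_l+r\,\nu_ls\quad\text{is a distribution on }V\text{ with mean }q_l+rD_ls. \tag{3}$$

## 4 Convergence Analysis

Our first theorem applies to a general rule. The motion behind it is an outward spiral, as in Shapley's example [13]. We have to produce that spiral from a prescribed nonlinear rule and deterministic classifiers, and show that the algorithm enters it from its own starting point.

**Theorem 4.1.** *Let $F$ be a self-limiting rule that is neither monotone nor a gradient. For every $\delta\in(0,1)$ there are a sample and a finite base class on which every run of Eq. 1, however ties are broken, satisfies*
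$$\liminf_t\mathrm{err}(H_t)\le\delta,\qquad\limsup_t\mathrm{err}(H_t)\ge1-\delta,\qquad\liminf_t\mathrm{gap}(H_t)>0 .$$
*If the hypotheses of Lemma 3.2 hold with $O=K^*$, the sample can be taken separable.*

*Proof.* Let $R$ be the counterclockwise rotation of the plane by $45^\circ$, and apply Lemma 3.2 with $\Gamma=-R$. Put $\beta=\delta/2$. We will choose an integer $t_1$, small numbers $\epsilon$ and $\gamma$, and a large integer $M$, in this order.

*The instance.* A *type* is one of the eight unit vectors $s=(s_1,s_2)$ whose angle is a multiple of $45^\circ$. There are $M$ classifiers of each type, and $s_h$ denotes the type of $h$. An input is the list of all $8M$ outputs, so each classifier is a deterministic function of the input. Fix the correct label $y^*$ and a wrong label $y$, and draw an example as follows.

- With probability $\beta$ it is a *driver*. Choose $l\le m$ and a sign $\xi$ uniformly. Each $h$ then receives an independent output from $P_l+\xi\epsilon\,\nu_ls_h$.
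- Otherwise it is a *probe*. Each classifier of type $s$ independently outputs $e_{y^*}$ with probability $(1+\gamma s_1)/2$, and $e_y$ otherwise.

Write $o_M(1)$ for a quantity that tends to zero as $M\to\infty$ with the earlier constants fixed, uniformly in the round and the run. As our sample we take any one whose empirical law is invariant under permutations of classifiers within a type and is within $o_M(1)$ of the law above in total variation. Rational approximation gives such a sample.

If all $q_l$ lie in $K^*$ and $\epsilon$ is small, the uniform vote over type $(1,0)$ is correct with probability $1-o_M(1)$. Deleting the examples on which it errs preserves both requirements and makes the sample separable.

*Step 1: the weights are spread out.* Let $h,h'$ have the same type, with $\lambda_h>\lambda_{h'}$. Pair each example with the one in which their outputs are exchanged. Writing $a=h(x)-h'(x)$, we get
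$$\sigma_H(h)-\sigma_H(h')=\tfrac12\hat E\big\langle F(H(x))-F\big(H(x)-(\lambda_h-\lambda_{h'})a\big),\,a\big\rangle .$$
Every term is nonnegative because $F$ is self-limiting. The strict pair of outputs has probability bounded below independently of $M$, so the average is positive.

The learner therefore always picks a least-used classifier of some type. Such a classifier has weight at most $1/M$, and usage counts within a type differ by at most one. For $t\le M$, the vote $H_t$ is the average of $t$ distinct classifiers. For every $t\ge1$, with $n_t=\min(t,M)$, at most $8n_t$ weights are nonzero and each is at most $2/n_t$.

*Step 2: the scores.* Fix the weights $\lambda_h$ of $H_t$, and let $Z_t=\sum_h\lambda_hs_h$. Let $E_{l,r}$ denote expectation when the outputs are drawn independently from $P_l+r\nu_ls_h$. Define
$$\varphi_t(r)=\frac1m\sum_lD_l^\top E_{l,r}F(H_t),\qquad g_t=\frac{\varphi_t(\epsilon)-\varphi_t(-\epsilon)}{2\epsilon}.$$

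Suppose $\lambda_h\le2/M$. Replacing the output of $h$ inside the vote by a conditionally independent copy moves the vote by $O(1/M)$. By uniform continuity, it changes the score of $h$ by $o_M(1)$. After the replacement, the conditional expectation of the inner product factorizes, and Eq. 3 gives
$$\sigma_{H_t}(h)=b_t+\beta\epsilon^2\langle g_t,s_h\rangle+O(\gamma)+o_M(1), \tag{4}$$
where $b_t$ does not depend on $h$.

The function $\varphi_t$ is a polynomial. Let $H^{-h}=H_t-\lambda_hh$. Differentiating the product measure gives $\varphi_t'(r)=\sum_{h:\lambda_h>0}\lambda_hA_h(r)s_h$, where
$$A_h(r)s=\frac1{m\lambda_h}\sum_l\sum_{v\in V}(\nu_ls)(v)\,D_l^\top E_{l,r}F(H^{-h}+\lambda_hv).$$
We claim that there are $t_1$ and $r_0>0$, independent of $M$, such that
$$\sum_h\lambda_h\|A_h(r)+R\|\le10^{-3}\qquad\text{whenever }n_t\ge t_1,\ |r|\le r_0. \tag{5}$$

Given $\eta>0$, take a ball in $K^\circ$ around each $q_l$ on which $\|J-J(q_l)\|\le\eta$. The mean of $H^{-h}$ is within $O(|r|+1/n_t)$ of $q_l$, and $\sum_h\lambda_h^2\le2/n_t$. For small $|r|$ and large $n_t$, Hoeffding's inequality shows that $H^{-h}+\lambda_hK$ lies in the ball except with probability $O(e^{-\rho n_t})$, for some $\rho=\rho(\eta)>0$.

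When it does lie in the ball, the mean value theorem and $\sum_v(\nu_ls)(v)=0$ give, for unit $s$,
$$\sum_v(\nu_ls)(v)F(H^{-h}+\lambda_hv)=\lambda_h\big(J(q_l)D_ls+O(\eta)\big).$$
Since $F$ is bounded, the left side of Eq. 5 is $O(\eta+n_te^{-\rho n_t})$. This proves the claim.

Take $\epsilon\le r_0$ and $M\ge2t_1$. Averaging Eq. 5 over $r\in[-\epsilon,\epsilon]$ gives
$$\|g_t+RZ_t\|\le10^{-3}\qquad(t\ge t_1). \tag{6}$$

In the early rounds $Z_t$ may be tiny, so we also need a relative bound. For $t_1\le t\le2t_1$ and $r=0$, the nonzero weights are equal and the outputs are identically distributed. Thus $A_h(0)$ does not depend on $h$, and Eq. 5 gives $\|\varphi_t'(0)+RZ_t\|\le10^{-3}\|Z_t\|$. There are finitely many sequences of at most $2t_1$ types, and for each of them $g_t\to\varphi_t'(0)$ as $\epsilon\to0$. So we can fix $\epsilon$ with
$$\|g_t+RZ_t\|\le2\cdot10^{-3}\|Z_t\|\qquad(t_1\le t\le2t_1,\ Z_t\ne0). \tag{7}$$

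Call $t\ge t_1$ *regular* if $\|Z_t\|\ge1/8$, or if $t\le2t_1$ and $Z_t\ne0$. At regular times, $\|Z_t\|$ has a positive lower bound that depends only on $t_1$. By Eqs. 4, 6 and 7, we can choose $\gamma$ and then $M$ so that
$$\left|\frac{\sigma_{H_t}(h)-b_t}{\beta\epsilon^2}+\langle RZ_t,s_h\rangle\right|\le0.01\,\|Z_t\| \tag{8}$$
for all regular $t$ and all $h$ of weight at most $2/M$.

*Step 3: the spiral.* Let $t$ be regular and let $s$ be the type of $h_{t+1}$. Some type is within $22.5^\circ$ of $RZ_t$, and $\cos22.5^\circ-0.02>\cos30^\circ$. By Eq. 8, $s$ is within $30^\circ$ of $RZ_t$. Hence the counterclockwise angle from $Z_t$ to $s$ lies between $15^\circ$ and $75^\circ$, so its sine and cosine both exceed $1/4$.

Put $z_t=tZ_t$, so that $z_{t+1}=z_t+s$. Then $\|z_{t+1}\|\ge\|z_t\|+1/4$ at regular times, and the same holds trivially when $z_t=0$. By induction, $\|z_t\|\ge(t-t_1)/4$ and every $t>t_1$ is regular. In particular, $\|Z_t\|\ge1/8$ for $t\ge2t_1$.

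From then on, each step turns $z_t$ counterclockwise through an acute angle whose sine lies between $1/(4(t+1))$ and $8/(t+1)$. These angles tend to zero and have infinite sum. So the first coordinate of $Z_t$ is above $1/9$ infinitely often and below $-1/9$ infinitely often.

*Step 4: error and gap.* Let $t\ge M$. On a probe, the vote for $y^*$ minus the vote for $y$ has mean $\gamma(Z_t)_1$ and variance at most $2/M$. By Chebyshev's inequality, the training error is at most $\beta+o_M(1)$ when $(Z_t)_1>1/9$. It is at least $1-\beta-o_M(1)$ when $(Z_t)_1<-1/9$. For large $M$, this gives the first two assertions.

All weights are now at most $2/M$, so Eq. 8 applies to every classifier. Using $\|Z_t\|\le1$,
$$\mathrm{gap}(H_t)\ge\beta\epsilon^2\|Z_t\|\,(\cos22.5^\circ-\cos45^\circ-0.02)\ge\beta\epsilon^2/50 .\qquad\square$$

For the converse we use the following theorem of Hough [8]. If an operator is monotone and $C^1$ on a compact convex subset of Euclidean space, then the Frank–Wolfe iteration with vanishing, nonsummable steps has gap tending to zero. From $H_1$ onwards, Eq. 1 is this iteration on the set of votes.

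**Corollary 4.2.** *Let $F$ be self-limiting and $C^1$ on all of $K$. Then $\liminf_t\mathrm{gap}(H_t)=0$ for every sample and finite base class if and only if $F$ is monotone or a gradient.*

*Proof.* Necessity is Theorem 4.1, and the monotone case is Hough's theorem. If $F$ is a gradient, let $\Phi$ be the sample average of its potential. Uniform continuity of $F$ gives
$$\Phi(H_t)=\Phi(H_{t-1})-\mathrm{gap}(H_{t-1})/t+o(1/t). \tag{9}$$
Since $\Phi$ is bounded, the gap cannot stay above a positive constant. □

We can now answer our question.

**Theorem 4.3.** *Consider $L_p$-CSB with $p\ge1$, steps $1/t$ and an exact weak learner over a finite base class.*

1. *If $(V,p,c)$ is stable for every cost vector $c$ in the sample, then $\mathrm{gap}(H_t)\to0$. If moreover $p>1$ and every $\kappa(c)<(k+1)^2$, then the rest point is unique on the sample and $H_t$ converges to it.*
2. *If $(V,p,c)$ is unstable, then for every $\delta\in(0,1)$ there are a base class and a separable sample, all of whose examples have cost vector $c$, on which every run satisfies the three inequalities of Theorem 4.1.*

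*Proof.* Part 2 follows from Proposition 3.1 and Theorem 4.1.

In case (a), the scores do not depend on the vote, so the gap is zero from the first round.

In case (b) with $p>1$, the rule is the gradient of the strictly convex function $\frac2pc_yq_y^p$, where $y$ is the wrong label. Convexity gives $\mathrm{gap}\ge\Phi-\min\Phi$. By Eq. 9, the quantity $t(\Phi(H_t)-\min\Phi)$ increases by at most $o(1)$ per round. So $H_t$ converges to the unique minimizer of $\Phi$, which is the unique rest point.

In case (c), the operator is linear and monotone, and Hough's theorem applies. Every accumulation point of $H_t$ is then a rest point. Any two rest points satisfy $\hat E\langle F(H)-F(H'),H-H'\rangle\le0$, so they coincide under strict monotonicity. □

By the Kantorovich inequality, the cost condition in (c) holds whenever the wrong-label costs of an example differ by a factor of at most
$$\Big(\frac{\sqrt k+1}{\sqrt k-1}\Big)^2 .$$
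For odd $k$ this factor is best possible, as splitting the wrong labels equally between two costs shows. It is about $13.9$ for three classes, $3.7$ for ten and $2.2$ for twenty-six.

The samples in Part 2 are separable, so AdaBoost.M2 reaches zero training error on them with the same base class. Their use of a single correct label is only a convenience. Permuting the labels of an example, in both its costs and its outputs, changes no score. With uniform costs, for instance, the classes can be made balanced.

Even when $L_p$-CSB converges, it need not minimize the $p$-norm loss. If all functional classifiers are available, the iteration separates over inputs and we can compute its limit. The proof is a chip-firing argument in the spirit of [2].

**Proposition 4.4.** *Let $p>1$, let the base class contain all functional classifiers on the sample, and let $C_{iy}$ be the cost of predicting $y$ when $i$ is correct. Let $\pi$ be the label frequencies at an input $x$. Let $\mu$ be the stationary law of the Markov chain that jumps from $y$ to $j$ at rate $\pi_jC_{jy}$. Then $H_t(x)$ converges to the probability vector proportional to $\mu^{1/(p-1)}$. If $C$ is symmetric, then $\mu=\pi$.*

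*Proof.* The support of $\pi$ is the only closed communicating class, so $\mu$ is unique. Put $r_j=\sum_i\pi_iC_{ij}$ and
$$f_j(z)=\pi_j\sum_yC_{jy}z_y^{p-1}-r_jz_j^{p-1}.$$
The output $e_j$ has score $-f_j(H_t(x))$ at $x$, and $\sum_jf_j=0$. With $z_t=tH_t(x)$, the chosen label $j$ therefore has $f_j(z_t)\ge0$.

Adding a vote for $j$ lowers $f_j$ by $O(1+t^{p-2})$ and lowers no other $f_i$. By induction, $\min_if_i(z_t)\ge-O(1+t^{p-2})$. Dividing by $t^{p-1}$ and using $\sum_jf_j=0$, we obtain $f(H_t(x))\to0$. The equation $f(q)=0$ is the balance equation of the chain for $q^{p-1}$, which identifies the limit. If $C$ is symmetric, $\pi$ satisfies detailed balance. □

For example, let $C_{12}=C_{21}=1$, let every confusion involving label 3 cost 10, and let $\pi=(0.33,0.33,0.34)$. For every $p>1$, the method eventually predicts label 3 at expected cost $6.6$, while label 1 costs $3.73$.

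## 5 The Complexity of Rest Points

One might hope to remove the oscillation by changing the step sizes. We show that in the unstable cases no efficient algorithm reaches the rest points, unless PPAD can be solved in polynomial time.

Fix $k$, $V$, a rational $p\ge1$ and a rational $c$. An instance of the problem REST consists of a sample with cost vector $c$, the table of outputs of a finite base class, and an integer $1/\theta$ in unary. The task is to find a vote whose gap under $F_{p,c}$ is at most $\theta$.

We use two published results. Finding a $1/n$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard [1]. Finding an almost fixed point of a polynomially computable, polynomially continuous self-map of a polytope is in PPAD [3].

**Theorem 5.1.** *REST is solvable in polynomial time if $(V,p,c)$ is stable, and is PPAD-complete otherwise.*

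*Proof.* In cases (a) and (b), the rule is a Hölder continuous gradient. While the gap exceeds $\theta/2$, a step of suitable inverse polynomial length towards the best classifier lowers the bounded potential by an inverse polynomial amount. In case (c), the gap is a convex quadratic function of $\lambda$ plus a maximum of linear functions, so it can be minimized by convex quadratic programming.

For membership in PPAD, map $\lambda$ to the Euclidean projection $\lambda'$ of $\lambda-\sigma_H$ onto the simplex. This map is Hölder continuous and can be approximated in polynomial time. The projection inequality gives $\mathrm{gap}(H)\le(\sqrt2+\|\sigma_H\|)\,\|\lambda-\lambda'\|$, so [3] applies.

For hardness, take a game $(\Pi_1,\Pi_2)$ with payoffs shifted to $[1,2]$, and form its standard symmetrization
$$\Pi=\begin{pmatrix}0&\Pi_1\\ \Pi_2^\top&0\end{pmatrix}.$$
For a distribution $\mu$ on its $2n$ strategies, let $\Delta(\mu)=\max_i(\Pi\mu)_i-\mu^\top\Pi\mu$. Write $\mu=(\alpha\mu',(1-\alpha)\mu'')$, where $\mu'$ and $\mu''$ are distributions.

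We have $\max_i(\Pi\mu)_i\ge1/2$ and $\mu^\top\Pi\mu\le4\alpha(1-\alpha)$. So $\Delta(\mu)\le1/4$ forces $\alpha(1-\alpha)\ge1/16$. Moreover, $\Delta(\mu)$ is at least $\alpha(1-\alpha)$ times the sum of the two players' regrets at $(\mu',\mu'')$. It thus suffices to find $\mu$ with $\Delta(\mu)\le6\eta$, where $\eta=1/(100n)$.

*The instance.* Apply Lemma 3.2 with $\Gamma=-e_1e_2^\top$. Its data are constants. They can be taken algebraic, since its hypotheses are open conditions and its proof uses only linear algebra and square roots. Create $M$ classifiers for each strategy of $\Pi$, number all of them, and take a prime $Q$ between $2nM$ and $4nM$. For now the examples carry weights, and scores are weighted sums.

For every ordered pair $i\ne j$ of strategies, every $l\le m$ and every sign $\xi$, create a block of $Q^2$ equally weighted examples with total weight $\Pi_{ij}/(2m\epsilon^2)$. Index the block by $(a,a')\in\mathbb Z_Q^2$, and let the output of classifier number $h$ be a function of $ah+a'\bmod Q$. The outputs are then pairwise independent. Choose these functions so that the output law of a classifier for strategy $r$ is within $O(1/Q)$ of
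$$P_l+\xi\epsilon\,\nu_l\big(I(r=i),I(r=j)\big).$$
Finally, fix a wrong label $y$. Give each classifier a private example of weight $W$, on which it outputs $e_y$ and all the others output $e_{y^*}$.

*The scores.* Given a vote, let $\mu_r$ be the total weight of the classifiers for strategy $r$. On a block, pairwise independence shows that the mean distance from $H(x)$ to $\bar q=q_l+\xi\epsilon D_l(\mu_i,\mu_j)$ is $O(\|\lambda\|_2+1/M)$. The rule is bounded, and smooth near $q_l$, so $\|F(q)-F(\bar q)\|=O(\|q-\bar q\|)$ throughout $K$. Also,
$$F(\bar q)=F(q_l)+\xi\epsilon J(q_l)D_l(\mu_i,\mu_j)+O(\epsilon^2).$$

Sum over $\xi$ and $l$. Apart from a term common to all classifiers, the leading contribution of the pair $(i,j)$ to the score of a classifier $h$ for strategy $r$ is $-\Pi_{ij}I(r=i)\mu_j$. Adding all pairs and the private examples, we obtain
$$\sigma_H(h)=b(\lambda)-(\Pi\mu)_r+2c_yW\lambda_h^{p-1}+O\Big(n^2\epsilon+\frac{n^2}{\epsilon^2}\Big(\|\lambda\|_2+\frac1M\Big)\Big), \tag{10}$$
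where $b(\lambda)$ does not depend on $h$.

Choose $\epsilon$ and then $\tau$ so that the error term is at most $\eta$ whenever $\max_h\lambda_h\le\tau$ and $M\ge1/\tau$. Let $B=O(n^2/\epsilon^2)$ bound the error term for all $\lambda$. Choose $W$ and then $M\ge1/\tau$ so that
$$2c_yW\tau^{p-1}\ge2B+3+1/\tau,\qquad 2c_yWM^{1-p}\le\eta .$$
Since $p>1$ is fixed, $1/\epsilon$, $1/\tau$, $W$ and $M$ are all polynomial in $n$.

*Correctness.* Suppose the gap is at most $3\eta$. Every strategy has a classifier of weight at most $1/M$, whose private term in Eq. 10 is at most $\eta$. A classifier with $\lambda_h>\tau$ would therefore score at least $1/\tau$ above the minimum. It alone would make the gap exceed 1. So all weights are at most $\tau$, and Eq. 10 gives
$$\sum_h\lambda_h\sigma_H(h)\ge b(\lambda)-\mu^\top\Pi\mu-\eta,\qquad\min_h\sigma_H(h)\le b(\lambda)-\max_r(\Pi\mu)_r+2\eta .$$
Hence $\Delta(\mu)\le6\eta$.

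It remains to remove the example weights. Round them to multiples of an inverse polynomial, finely enough that every score changes by at most $\eta$, and replace weights by repetitions. The resulting sample has polynomial size. Take $\theta$ to be an inverse polynomial no larger than $\eta$ divided by the total rounded weight. A solution of REST then has gap at most $3\eta$ under the original weights. □

## 6 Concluding Remarks

We have classified the exponents, costs and output types for which $L_p$-CSB approaches a rest point on all instances, and shown that the same classification governs the complexity of finding one. With three or more classes and $p>1$, only the squared loss with single-label classifiers and sufficiently even costs has this guarantee. The methods $L_p$-CSB-A and $L_p$-CSB-PA of [9] use gradient rules, so the negative results do not apply to them.

Our constructions are worst-case instances for an exact weak learner, and the oscillation theorem is proved for steps $1/t$. Whether comparable oscillation occurs with decision trees on natural data remains open.

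## References

[1] X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

[2] A. Engel. The probabilistic abacus. *Educational Studies in Mathematics*, 6:1–22, 1975.

[3] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.

[4] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[5] T. Harks. Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684, 2026.

[6] T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

[7] J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *Journal of Economic Theory*, 144(4):1665–1693, 2009.

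[8] M. Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

[9] A. C. Lozano and N. Abe. Cost-sensitive boosting with p-norm loss functions and its applications. See also: Multi-class cost-sensitive boosting with p-norm loss functions. In *Proceedings of KDD*, 2008.

[10] L. Mason, J. Baxter, P. Bartlett, and M. Frean. Boosting algorithms as gradient descent. In *Advances in Neural Information Processing Systems 12*, 2000.

[11] D. Monderer and L. S. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 68(1):258–265, 1996.

[12] C. Rudin, I. Daubechies, and R. E. Schapire. The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *Journal of Machine Learning Research*, 5:1557–1595, 2004.

[13] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, pages 1–28. Princeton University Press, 1964.

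[14] E. Y. Wang. Resolving AdaBoost cycling with LLMs: A computer-assisted counterexample. arXiv:2604.07055, 2026.
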